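# Thinking Longer is Not Enough: Approximate Dimension and the Limits of Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** One full-rank attention head retrieves the nearest neighbor of a query from a context of any length. We prove that with heads of rank even $d-1$, contexts of length $N$ require $\widetilde\Omega((N/d)^{1/4})$ head evaluations, whatever the depth, weights, precision, feed-forward layers or chain of thought. This establishes the long-context conjecture of Amsel, Yehudai and Bruna, in the worst case, for deterministic models that read an unordered context by cross-attention. We also prove their conjecture that their one-layer lower bound needs no restriction on the weights. Both proofs bound the *dimension* of an *approximate* linear representation in place of its norm.

## 1. Introduction

A natural way to retrieve an item from a context $x_1,\dots,x_N\in\mathbb R^d$ is to score each token against a query $y$ and return the best one. An attention head of rank $d$ does this in one step. The heads used in practice have rank $r\ll d$, so each can score tokens only along directions in a fixed subspace. On the other hand, a transformer has many heads, interleaves them with nonlinear computation, and can consult the context repeatedly while generating intermediate tokens. Can these resources make up for the missing rank? The role of rank has been studied by, e.g., Bhojanapalli et al. (2020) and Sanford et al. (2023), and recent experiments tie it to long-context retrieval (Tokui et al., 2026).

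Amsel, Yehudai and Bruna (2024) made the question precise for nearest neighbor retrieval. They showed that a *sum* of low-rank heads needs many terms, already for $N=2$. They also showed that this obstacle is fragile: for $N=2$ and slightly augmented inputs, one more nonlinear layer lets polynomially many rank-one heads succeed. They left two conjectures.

1. Depth cannot give a solution for long contexts: any low-rank construction must grow with $N$.
2. Their exponential one-layer lower bound remains true without a bound on the weights.

Existing techniques do not reach the first conjecture. Communication arguments, including the multi-layer bounds of Chen et al. (2024), need bounded precision. Other recent bounds concern a single attention layer (Kozachinskiy et al., 2025; Yu et al., 2025; Opazo, 2026; Rajaraman et al., 2026). The difficulty is that a deep model can choose its queries adaptively, make them arbitrarily large, and extract information from arbitrarily small differences between the answers.

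Our argument for the first conjecture has a parallel in the approach of Kamath, Montasser and Srebro (2020) to kernel methods. They observed that an exact linear representation is not necessary for learning, whereas an approximate one is. The representation may depend on the data, and its dimension is bounded by the resources of the learner. A lower bound on that dimension then holds however large the coefficients are.

We prove analogous statements for attention. We define an approximate dimension that measures how many attention queries it takes to single out one token (Section 2). We show that such a representation is necessary for retrieval, even for adaptive nonlinear models (Section 3), and then lower bound its dimension (Section 4). **Any model that makes $T$ calls to heads of rank less than $d$ has constant error on some context of length $\widetilde O(dT^4)$ with an inverse-polynomial margin** (Theorem 6). For rank at most $d-2$, this persists when the context tokens first pass through ReLU networks (Theorem 7). To our knowledge, these are the first rank separations for this task that allow any nonlinear processing of the heads' outputs.

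The second conjecture was prompted by Kamath et al.'s removal of the weight bound from a theorem of Yehudai and Shamir (2019). Amsel et al. noted that it was unclear how to extend that technique to rank-$r$ heads. We extend it, and improve the number of heads from $e^{\Omega(d-r)}$ to $d^{\Omega(d-r)}$ (Theorem 8).

Two points about scope should be kept in mind. First, our multi-layer bounds concern deterministic models without positional encodings, in which context tokens are attended to but do not themselves attend. Some restriction on the last point is necessary (Section 4.3). Second, these bounds are worst-case over contexts, which is also the guarantee that a full-rank head provides. For uniformly random tokens, $y$ itself becomes an accurate answer as $N\to\infty$. We make no attempt to optimize exponents.

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A *context* is a list $X=(x_1,\dots,x_N)$ of points of $\mathbb S$. For $y\in\mathbb S$, the nearest neighbor $\mathsf{NN}(X,y)$ is the token maximizing $\langle x_i,y\rangle$. The pair $(X,y)$ has *margin* $\gamma$ if this score exceeds that of every other token by at least $\gamma$. For a finite $Q\subset\mathbb R^d$, we write
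$$\mathcal F_Q:=\operatorname{span}\{x\mapsto \ell(x)\,e^{\langle q,x\rangle}: q\in Q,\ \ell \text{ affine}\}.$$
This space has dimension at most $(d+1)|Q|$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are universal.

## 2. Isolation Dimension and its Approximate Variant

### 2.1 Isolation Dimension

Our hard contexts lie on short arcs of great circles. For orthonormal $p,\xi$ and $0<\sigma\le1/40$, the *arc* $(p,\xi,\sigma)$ is the curve
$$x(t):=\frac{(1-\sigma^2t^2)\,p+2\sigma t\,\xi}{1+\sigma^2t^2}\in\mathbb S,\qquad t\in[-1,1].$$
For an integer $n\ge1$, put $\eta:=1/(200n^2)$ and let $G_n$ be the list of the $6n$ points
$$\pm\frac{i-1/2}{n}\quad(1\le i\le n),\qquad\qquad \frac16\cos\frac{\pi(i-1/2)}{4n}\quad(1\le i\le 4n).$$
We call these the *uniform* and the *Chebyshev* points. A *perturbation* of $G_n$ moves each point by at most $\eta$. Every point of $G_n$ satisfies $1/(24n)\le|t|\le1-1/(2n)$, so every point of a perturbation satisfies $\eta<|t|<1$.

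If a token at $x(t)$ slides along the arc, the statistic $\sum_i f(x_i)$ changes at rate $(f\circ x)'(t)$. We ask whether a statistic can be sensitive to a token near the center while ignoring the others.

**Definition 1.** Fix an arc, an integer $n$ and $\varepsilon\ge0$. A finite set $Q$ is *$\varepsilon$-isolating* if there are $f\in\mathcal F_Q$, a point $s\in[0,\eta]$ and a perturbation $G'$ of $G_n$ such that $g:=(f\circ x)'$ satisfies
$$g(s)=1\qquad\text{and}\qquad |g(t)|\le\varepsilon\ \text{ for all } t\in G'.$$
For a set of permitted queries $\mathcal Q\subseteq\mathbb R^d$, the *isolation dimension* $\mathsf{dc}_\varepsilon(\mathcal Q)$ is the least size of an $\varepsilon$-isolating $Q\subseteq\mathcal Q$.

Thus $g$ represents the indicator of a point, exactly when $\varepsilon=0$ and approximately otherwise. Neither the queries nor the coefficients of $f$ are bounded.

### 2.2 Separation between Exact and Approximate Isolation

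The exact notion cannot distinguish full rank from low rank, because it is large even when all queries are permitted.

**Proposition 2.** *For every arc, $\mathsf{dc}_0(\mathbb R^d)=\Omega(n^{1/3})$. In contrast, if $\langle y,\xi\rangle=0$ and $\langle y,p\rangle>0$, then $\mathsf{dc}_\varepsilon(\mathbb Ry)=1$ for every $\varepsilon>0$.*

The proof is in Appendix B.1. The second statement describes how a full-rank softmax head operates: it suppresses the other tokens without ever cancelling them.

## 3. Retrieval with Adaptive Attention

### 3.1 Decoders

We charge a model only for its accesses to the context.

**Definition 3.** An *$(H,T)$-decoder of rank $r$* has $H$ fixed *key subspaces* $U_1,\dots,U_H\subseteq\mathbb R^d$ of dimension at most $r$. Given $y$, it makes at most $T$ *calls* and then outputs a vector. A call specifies $q\in\bigcup_hU_h$ and is of one of two kinds.

- **Softmax.** The answer is the pair $\big(\sum_i e^{\langle q,x_i\rangle},\ \sum_i e^{\langle q,x_i\rangle}x_i\big)$.
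- **Hardmax.** The answer is the number and the sum of the tokens maximizing $\langle q,x_i\rangle$.

Answers are exact. Each call, and the output, is an arbitrary function of $y$, $N$ and the earlier answers.

A head with key matrix $K_h\in\mathbb R^{d\times r}$ uses queries in the column space of $K_h$, and its output is determined by one call. Since we reveal the normalizer, the head may also attend jointly to the context and to tokens the model has generated. So a cross-attention transformer with $\ell$ layers, $h$ heads per layer and $k$ greedily generated tokens is an $(\ell h,\ \ell h(k+1))$-decoder. Its width, weights, normalization and feed-forward layers play no role.

At rank $d$, one hardmax call with $q=y$ finds $\mathsf{NN}(X,y)$. On inputs of margin $\gamma$, one softmax call with $q=\gamma^{-1}\log(2N/\delta)\,y$ finds it to within $\delta$.

### 3.2 Approximate Isolation is Necessary

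Once a decoder has been run on one context, its queries form a fixed set $Q$. Any context with the same sums over $\mathcal F_Q$ gives the same softmax answers. This space plays the role that the span of the sample plays in the Representer Theorem argument of Kamath et al. The next theorem shows that, unless it contains an approximate indicator, a token can be moved to the center of an arc unnoticed.

**Theorem 4.** *Let $0<\varepsilon\le1$. If $Q$ is not $\varepsilon$-isolating, then there is a perturbation $G'$ of $G_n$ such that for all $f\in\mathcal F_Q$,*
$$f(x(0))+\sum_{t\in G'}f(x(t))\;=\;f(x(\varepsilon\eta/2))+\sum_{t\in G_n}f(x(t)).$$

By duality, an infinitesimal motion of the central token can be offset by bounded motions of the others. We integrate these motions to obtain an exact identity. The details are in Appendix A.

Freezing an adaptive transcript is a classical device in information-based complexity (Bakhvalov, 1971), and collisions of sum-pooled features were studied by Wagstaff et al. (2019). What we need here is a collision between actual contexts of the same length, with a displacement that does not depend on the size of the queries.

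## 4. Lower Bounds on Approximate Dimension

### 4.1 Isolation Dimension of Transversal Queries

Call $q$ *transversal* to the arc $(p,\xi,\sigma)$ if $|\langle q,\xi\rangle|\ge40\sigma\|q\|$. The score of such a query is monotone along the arc, so it cannot by itself favor the center. The main technical step is to show that cancellations among a few such queries cannot do so either.

**Theorem 5.** *There is a constant $C_0$ such that for every arc, every $T\ge1$ and every $n\ge C_0T^3\log(2T)$, the set $\mathcal Q$ of transversal queries satisfies*
$$\mathsf{dc}_{1/6}(\mathcal Q)>T.$$

This is in the spirit of Turán's inequality for exponential sums (see Nazarov, 1993), but on the sphere the exponents are nonlinear in $t$. We factor the differential equation satisfied by $g$ into first-order equations, following Pólya (1922) and Voorhoeve and van der Poorten (1975). Transversality lets us solve each of them in a direction in which it is stable. This bounds $g$ on a complex disk, independently of the size of the queries. Hence $g$ is close to a low-degree polynomial near the center and has no narrow spike. The proof is in Appendix B.2.

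#### 4.1.1 Applications of Theorem 5

**Application 1: Long contexts.** Combining Theorems 4 and 5 gives our main result.

**Theorem 6.** *There is a constant $C$ such that the following holds for all $d\ge3$, $H,T\ge1$ and*
$$N\ \ge\ C\,d\,T^4\log^2(2dT).$$
*For every $(H,T)$-decoder of rank at most $d-1$, there are $y\in\mathbb S$ and contexts $X^+,X^-$ of length $N$ such that:*

1. *both $(X^+,y)$ and $(X^-,y)$ have margin $(2dHT)^{-C}$;*
2. *$\|\mathsf{NN}(X^+,y)-\mathsf{NN}(X^-,y)\|=\sqrt2$;*
3. *the decoder receives identical answers on the two contexts.*

*In particular, its squared error is at least $1/2$ on one of them.*

Retrieval therefore takes $T=\Omega\big((N/d)^{1/4}/\sqrt{\log N}\big)$ calls at rank $d-1$, against one call at rank $d$.

To prove the theorem, we choose $y$ away from all key subspaces and build a context from many pairs of arcs with vacant centers. Whatever $T$ queries the decoder makes, all of them are transversal to one pair. We then move a token into the center of either arc of that pair. See Appendix C.1.

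A polynomial is the correct order of growth. Among $dN^2$ directions on the moment curve, some direction $\xi$ separates all distinct tokens. The calls $q=k\xi$ for $0\le k<2N$ determine, by Prony's method, the distinct values of $\langle\xi,x_i\rangle$ and the number and sum of the tokens at each value. Trying every direction and keeping one with the most values recovers the context with $\mathrm{poly}(N,d)$ rank-one calls.

**Application 2: Nonlinear keys and values.** Suppose head $h$ computes a key $k_h(x)\in\mathbb R^r$ and a value $v_h(x)$, of any dimension, from each token. A call now specifies $h$ and $q\in\mathbb R^r$, and uses the scores $\langle q,k_h(x_i)\rangle$ and the values $v_h(x_i)$.

Say that these maps have *$P$ pieces* if they are all affine on each cell of a finite polyhedral partition, and almost every great circle splits into at most $P$ open arcs, each inside one cell, and their endpoints. A ReLU network of depth $\ell$ and width $W$ has $P\le(2W+1)^\ell$, whatever its weights.

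**Theorem 7.** *For $r\le d-2$, Theorem 6 also holds for keys and values with $P$ pieces, with margin $(2dHTP)^{-C}$.*

The required context length does not depend on $P$. The proof is in Appendix C.2.

### 4.2 One Layer with Unbounded Weights

For their second conjecture, Amsel et al. consider sums of *generalized heads* $V_hX\phi_h(K_h^\top X,y)$. Here $X=[x_1,x_2]$, $V_h\in\mathbb R^{d\times d}$, $K_h\in\mathbb R^{d\times r}$, and $\phi_h$ is any measurable map into the simplex. The tokens are a uniformly random orthogonal pair of norm $R=d^2$, and $y\sim\mathcal N(0,I_d)$. They show that for some additive bias in the target, squared error $1/20$ requires $H\cdot\max_h\|V_h\|\ge e^{\Omega(d-r)}/O(d^2)$.

**Theorem 8 (Removes the weight bound of Amsel et al.).** *Let $1\le r\le d-3$, let $R>0$, and let $K\ge d$ be an integer. If $H\le\frac1{80}(K/d)^{d-r-2}$, then for all generalized heads,*
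$$\mathbb E\,\Big\|\mathsf{NN}(X,y)-\sum_{h=1}^HV_hX\phi_h(K_h^\top X,y)\Big\|^2>\frac{R^2}{20K}.$$

Taking $R=d^2$ and $K=d^4$, squared error $1/20$ requires more than $d^{3(d-r-2)}/80$ heads, already with zero bias. This proves the conjecture, since for $r>d-3$ their bound is vacuous with suitable constants.

The eigenvalue argument of Kamath et al. does not apply directly, because even one head spans an infinite-dimensional space as $y$ varies. However, this space has a small projection onto the spherical harmonics of each degree, as in lower bounds for ridge functions (Maiorov, 1999). We apply their argument one degree at a time. See Appendix D.

### 4.3 A Barrier to Unrestricted Self-Attention

The first conjecture is false if context tokens may attend to the query and the feed-forward layers can multiply. Each token can then copy $y$ and compute $\langle x_i,y\rangle$, after which a rank-one head selects the largest value. A lower bound must therefore limit how the context is rewritten. Theorem 7 allows each token to be rewritten separately, and leaves the intermediate case open.

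**Open Questions.** Does a polynomial lower bound hold when context tokens attend to one another but not to the query? Does it hold with positional encodings, or for randomized decoders? Can the exponent $1/4$ be improved to $1$?

## 5. Summary

We defined an approximate dimension $\mathsf{dc}_\varepsilon$ for isolating a token, and showed that approximate isolation is necessary for retrieval by any deterministic adaptive decoder. The exact variant is large for all queries. The approximate variant equals one for a query aligned with $y$, and is polynomially large for transversal queries.

It follows that losing a single dimension of rank raises the cost of nearest neighbor retrieval by cross-attention from one call to $\widetilde\Omega((N/d)^{1/4})$ calls. For one layer, counting dimensions degree by degree gives a lower bound of $d^{\Omega(d-r)}$ heads. Neither result restricts the weights.

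## Appendix A. Moving a Token Unnoticed: Proof of Theorem 4

Let $\mathcal G:=\{(f\circ x)':f\in\mathcal F_Q\}$. If $\mathcal G=\{0\}$, there is nothing to prove. Otherwise choose $F=(f_1\circ x,\dots,f_k\circ x)$ whose derivatives form a basis of $\mathcal G$. Every $f\circ x$ is a linear combination of the coordinates of $F$ plus a constant. Both sides of the claimed identity have the same number of terms, so it suffices to prove it for $F$.

Let $t=(t_1,\dots,t_{6n})$ be any perturbation of $G_n$ and let $s\in[0,\eta]$. Since $Q$ is not $\varepsilon$-isolating,
$$|g(s)|\le\varepsilon^{-1}\max_i|g(t_i)|\qquad\text{for all }g\in\mathcal G.$$
This has two consequences.

(a) The matrix $J(t)$ with columns $F'(t_i)$ has rank $k$. Indeed, a function $g\in\mathcal G$ vanishing at every $t_i$ vanishes on $[0,\eta]$, and hence everywhere by analyticity.

(b) By the Hahn–Banach theorem, there is $v$ with $\|v\|_1\le1/\varepsilon$ and $J(t)v=F'(s)$.

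Put $s_0:=\varepsilon\eta/2$, let $t^0$ list $G_n$, and set $c:=F(s_0)+\sum_iF(t_i^0)$. Call $\tau\in[0,s_0]$ *reachable* if some $t$ satisfies
$$\|t-t^0\|_\infty\le2\tau/\varepsilon\qquad\text{and}\qquad F(s_0-\tau)+\sum_iF(t_i)=c.$$
Any such $t$ is a perturbation of $G_n$. The reachable set contains $0$ and is compact. Let $\tau$ be its maximum, with witness $t$, and suppose $\tau<s_0$.

Take $v$ from (b) at $s=s_0-\tau$. For $w$ in the row space of $J(t)$, define
$$\Phi(\delta,w):=F(s-\delta)+\sum_iF(t_i+\delta v_i+w_i)-c.$$
At $(0,0)$ we have $\Phi=0$ and $\partial_\delta\Phi=0$, while $\partial_w\Phi$ is invertible by (a). The implicit function theorem gives $w(\delta)=o(\delta)$ with $\Phi(\delta,w(\delta))=0$. For small $\delta>0$ we have $\|\delta v+w(\delta)\|_\infty\le2\delta/\varepsilon$, so $\tau+\delta$ is reachable. This is a contradiction, so $s_0$ is reachable, as claimed. ∎

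## Appendix B. Proofs of Bounds on Isolation Dimension

### B.1 Wronskians: Proof of Proposition 2

Let $\mathcal R_k$ be the set of rational functions $P(t)/(1+\sigma^2t^2)^k$ with $P$ real and $\deg P\le2k$. We have $\mathcal R_k\subseteq\mathcal R_{k+1}$ and $\mathcal R_k\mathcal R_l\subseteq\mathcal R_{k+l}$, and differentiation maps $\mathcal R_k$ into $\mathcal R_{k+1}$.

A *term of order $k$* is a function $Re^{\varphi}$ with $R\in\mathcal R_k$ and $\varphi\in\mathcal R_1$. Its derivative is a term of order $k+2$ with the same exponent. The coordinates of $x(t)$ lie in $\mathcal R_1$. So for $f\in\mathcal F_Q$, the function $(f\circ x)'$ is a sum of $|Q|$ terms of order $3$, with exponents $\langle q,x(t)\rangle$ for $q\in Q$.

Let $g\not\equiv0$ be a sum of at most $m$ terms of order $k$. Among them, choose linearly independent terms $u_j=R_je^{\varphi_j}$, for $1\le j\le\ell\le m$, whose span contains $g$. These functions are analytic, so their Wronskians do not vanish identically. They have the form
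$$W_j:=W(u_1,\dots,u_j)=S_j\,e^{\varphi_1+\dots+\varphi_j},\qquad S_j\in\mathcal R_{jk+j(j-1)}.$$
Each $S_j$ has at most $4m(m+k)$ complex zeros and poles, counted with multiplicity. With $W_0=S_0=1$, define
$$Y_j:=\frac{S_j}{S_{j-1}},\qquad v_j:=\frac{W_j}{W_{j-1}}=Y_je^{\varphi_j},\qquad g_j:=\frac{W(u_1,\dots,u_j,g)}{W_j}.$$
Then $g_0=g$, $g_\ell=0$, and
$$g_j=v_j\Big(\frac{g_{j-1}}{v_j}\Big)'=g_{j-1}'-\Big(\varphi_j'+\frac{Y_j'}{Y_j}\Big)g_{j-1}.\tag{1}$$
To see (1), regard both sides as differential operators applied to $g$. Both are monic of order $j$ and annihilate $u_1,\dots,u_j$, so they coincide.

**Lemma 9.** *A nonzero sum of $m$ terms of order $k$ has $O(m^2(m+k))$ distinct real zeros.*

**Proof.** Let $Z_j$ count the real zeros of $g_j$, and let $D_j$ be the set of real zeros of $S_{j-1}S_j$. On $\mathbb R\setminus D_j$, the function $v_j$ is analytic and nonzero, and $g_{j-1}/v_j$ is analytic with derivative $g_j/v_j$. If $g_j\not\equiv0$, Rolle's theorem gives $Z_{j-1}\le Z_j+2|D_j|+1$. For the first $j$ with $g_j\equiv0$, the function $g_{j-1}$ is a nonzero multiple of $v_j$, so $Z_{j-1}\le|D_j|$. Summing, and using $|D_j|=O(m(m+k))$, proves the lemma. ∎

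**Proof of Proposition 2.** An exactly isolating $g$ is nonzero and vanishes at the $2n$ perturbed uniform points, which are distinct. Lemma 9 gives $2n=O(|Q|^3)$.

For the second statement, take $f(x)=\langle\xi,x\rangle e^{\beta\langle y,x\rangle}$. Then $g(0)=2\sigma e^{\beta\langle y,p\rangle}$. For every $t\in G_n$ we have $\langle y,x(t)\rangle<\langle y,p\rangle$, so $g(t)/g(0)\to0$ as $\beta\to\infty$. ∎

### B.2 Transversal Queries: Proof of Theorem 5

Let $Q$ consist of at most $T$ transversal queries. Let $g=(f\circ x)'\not\equiv0$ with $f\in\mathcal F_Q$, and suppose $|g|\le1$ on a perturbation of $G_n$. We show that $|g|\le5$ on $[-1/6,1/6]$. By rescaling, this rules out $\frac16$-isolation. We use the notation of Appendix B.1 with $m=T$ and $k=3$.

**Step 1: The exponents are nearly linear.** For $q\in Q$, put $a=\langle q,\xi\rangle$, $b=\langle q,p\rangle$ and $\lambda=2\sigma a$. The exponent $\varphi(z)=\langle q,x(z)\rangle$ extends to complex $z$, and
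$$\varphi'(z)=\frac{2\sigma a(1-\sigma^2z^2)-4\sigma^2bz}{(1+\sigma^2z^2)^2}.$$
Transversality gives $\sigma|b|\le|a|/40$. For $|z|\le2$ we therefore have $|4\sigma^2bz|\le|\lambda|/10$, and also $|\sigma z|\le1/20$. Hence each $\varphi_j$ has a real $\lambda_j$ with
$$|\varphi_j'(z)-\lambda_j|\le|\lambda_j|/4\qquad\text{for }|z|\le2.\tag{2}$$

**Step 2: Derivatives are bounded at most real points.** By Lemma 9, there is $Z=O(T^3)$ such that each of $g-1$, $g+1$, $g',\dots,g^{(T)}$ is identically zero or has at most $Z$ real zeros.

The set $\{t\in[-1,1]:|g(t)|>1\}$ has at most $2Z+1$ components. None contains a perturbed uniform point, so each has length at most $2/n$. For large $C_0$, this set has measure at most $1/20$.

Let $A:=40T(Z+1)$. For $i<T$, the function $g^{(i)}$ is monotone on each of at most $Z+1$ intervals. On each of them, the set where $|g^{(i)}|\le A^i$ and $|g^{(i+1)}|>A^{i+1}$ has measure at most $2/A$. Summing over the intervals and over $i$, we find that outside a subset of $[-1,1]$ of measure at most $1/10$,
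$$|g^{(i)}(t)|\le A^i\qquad\text{for all }0\le i\le T.\tag{3}$$

**Step 3: Choice of a contour.** Let $B=O(T^3)$, with $B\ge1$, bound the total number of zeros and poles of $S_1,\dots,S_\ell$. Put $\delta:=1/(20B)$ and $\|z\|_1:=|\operatorname{Re}z|+|\operatorname{Im}z|$. Choose $\rho\in[1/2,1]$ such that:

- (3) holds at both $\rho$ and $-\rho$;
- $\big|\|\zeta\|_1-\rho\big|\ge\delta$ for each of these zeros and poles $\zeta$.

Each condition excludes a set of measure at most $1/10$, so such a $\rho$ exists.

Let $\Gamma:=\{z:\|z\|_1=\rho\}$. Each $\zeta$ is at distance at least $\delta/2$ from $\Gamma$, so $|z-\zeta|/|w-\zeta|\le1+4/\delta$ for all $z,w\in\Gamma$. Since $Y_j$ has $O(T^2)$ zeros and poles,
$$|Y_j(z)/Y_j(w)|\le E_0:=e^{O(T^2\log 2T)}\qquad\text{for }z,w\in\Gamma.\tag{4}$$

**Step 4: Values at the real corners.** Put $\Pi_j:=\prod_{i\le j}(1+|\lambda_i|)$. We claim that
$$|g_j(\pm\rho)|\le E_1\Pi_j,\qquad E_1:=e^{O(T\log2T)}.\tag{5}$$
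The value $g_j(\pm\rho)$ depends only on the first $T$ derivatives of $g$ at that point and on $g(\pm\rho)$. We may therefore replace $g$ by its Taylor polynomial of degree $T$. By (3), this polynomial is bounded by $eA^T$ on the disk of radius $\delta/4$ about $\pm\rho$. On the same disk,
$$|\varphi_j'+Y_j'/Y_j|\le2|\lambda_j|+4B/\delta.$$
Apply (1) repeatedly, shrinking the radius by $\delta/(4T+4)$ each time. By Cauchy's estimate, the $j$-th application multiplies the supremum by at most
$$(4T+4)/\delta+2|\lambda_j|+4B/\delta\le(2T)^{O(1)}(1+|\lambda_j|).$$
This proves (5).

**Step 5: Integration in the stable direction.** Let $M_j:=\max_\Gamma|g_j|/\Pi_j$, so that $M_\ell=0$. Fix $j\ge1$. Let $z_0=\rho$ if $\lambda_j\ge0$, and $z_0=-\rho$ otherwise.

Any $z\in\Gamma$ is reached from $z_0$ along the upper or lower half of $\Gamma$, by a path of length at most $3$. The unit tangent $\tau$ of this path satisfies $\lambda_j\operatorname{Re}\tau=-|\lambda_j|/\sqrt2$. By (2),
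$$\operatorname{Re}(\varphi_j'\tau)\le-|\lambda_j|/\sqrt2+|\lambda_j|/4\le-|\lambda_j|/3.$$
If $w$ precedes $z$ on the path by arclength $s$, this and (4) give
$$|v_j(z)/v_j(w)|\le E_0e^{-|\lambda_j|s/3}.$$
Integrating (1) along the path,
$$g_{j-1}(z)=\frac{v_j(z)}{v_j(z_0)}\,g_{j-1}(z_0)+\int_{z_0}^z\frac{v_j(z)}{v_j(w)}\,g_j(w)\,dw.$$
Now $\int_0^3e^{-|\lambda_j|s/3}ds\le6/(1+|\lambda_j|)$, which cancels the last factor of $\Pi_j$. Together with (5), this gives
$$M_{j-1}\le E_0(E_1+6M_j).$$
Hence $\max_\Gamma|g|=M_0\le E:=e^{O(T^3\log2T)}$. Since $g$ is analytic on $|z|\le2$, the maximum principle gives $|g(z)|\le E$ for $|z|\le1/3$.

**Step 6: Polynomial approximation.** For large $C_0$ we have $n\ge\log_2E$. Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $n$. By Cauchy's estimate, $|g-P|\le E2^{-n}\le1$ on $I:=[-1/6,1/6]$. The perturbed Chebyshev points lie in $I$, because $\frac16(1-\cos\frac\pi{8n})\ge\eta$. So $|P|\le2$ at these points.

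Write $\|P\|:=\max_I|P|$. We use two classical inequalities (see Borwein and Erdélyi, 1995):

- Markov's inequality: $|P'|\le6n^2\|P\|$ on $I$.
- Bernstein's inequality: $\big|\frac{d}{d\theta}P(\frac16\cos\theta)\big|\le n\|P\|$.

Every $\theta\in[0,\pi]$ is within $\pi/(8n)$ of the angle of a Chebyshev point. Therefore
$$\|P\|\le2+\big(6n^2\eta+\pi/8\big)\|P\|\le2+\|P\|/2.$$
Thus $\|P\|\le4$, and $|g|\le5$ on $I$. ∎

## Appendix C. Proofs of Lower Bounds on Retrieval

We use the standard fact that a uniformly random unit vector $\xi\in\mathbb R^k$ satisfies, for every unit vector $a$ and $0<\alpha\le1$,
$$\Pr\big[|\langle a,\xi\rangle|<\alpha\big]\le\alpha\sqrt k.\tag{6}$$

**Lemma 10.** *For all $k,M\ge1$ there is a list of $L=O(kM\log(2kM))$ unit vectors in $\mathbb R^k$ with the following property. For any $a_1,\dots,a_M\in\mathbb R^k$, some $\xi$ in the list satisfies $|\langle a_j,\xi\rangle|\ge\|a_j\|/(4M\sqrt k)$ for all $j$.*

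**Proof.** Let $\alpha=1/(2M\sqrt k)$, and take an $\alpha/2$-net of the unit sphere of size at most $(5/\alpha)^k$. Fix an $M$-tuple from the net. By (6), with probability at least $1/2$, a random $\xi$ has inner product at least $\alpha$ in absolute value with every member of the tuple. If $L>kM\log_2(5/\alpha)$, a union bound gives a list that serves every tuple. Passing from the net to arbitrary unit vectors loses at most $\alpha/2$. ∎

### C.1 Linear Keys: Proof of Theorem 6

**The query.** For each $h$, choose a unit vector $\nu_h\perp U_h$. By (6) and a union bound, there is $y\in\mathbb S$ with
$$|\langle\nu_h,y\rangle|\ge\theta:=1/(2H\sqrt d)\qquad\text{for all }h.$$
The sine of the angle between $y$ and any nonzero $q\in U_h$ is then at least $\theta$. So the projection of $q$ onto $y^\perp$ has norm at least $\theta\|q\|$.

**The base context.** Take $\xi_1,\dots,\xi_L\in y^\perp$ from Lemma 10 with $k=d-1$ and $M=T$. Since $d\ge3$, we can choose unit vectors $w_l$ orthogonal to both $y$ and $\xi_l$. Set
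$$p_l^\pm:=\frac{y\pm w_l}{\sqrt2},\qquad\sigma:=\frac1{320\,dHT},\qquad n:=\lceil C_0T^3\log2T\rceil,\qquad s_0:=\frac\eta{12}.$$
On each of the $2L$ arcs $(p_l^\pm,\xi_l,\sigma)$, place tokens at the points of $G_n$, at the endpoints $t=\pm1$, and at $t=s_0$. This uses $2L(6n+3)=O(dT^4\log^2(2dT))$ tokens. Add copies of $-y$ to obtain a context $X^0$ of length $N$.

**The two contexts.** Run the decoder on $(X^0,y)$, and let $Q$ be the set of vectors used in its calls of either kind. Apply Lemma 10 to their projections onto $y^\perp$. This gives an index $l$ with
$$|\langle q,\xi_l\rangle|\ge\frac{\theta\|q\|}{4T\sqrt d}=40\sigma\|q\|\qquad\text{for all }q\in Q.$$
By Theorem 5, $Q$ is not $\frac16$-isolating on either arc with index $l$.

Obtain $X^\pm$ from $X^0$ by applying Theorem 4 on the arc $(p_l^\pm,\xi_l,\sigma)$. The token at $s_0$ moves to $0$, the grid tokens of that arc are perturbed, and all other tokens stay fixed.

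**The answers agree.** The sum of every $f\in\mathcal F_Q$ over the context is unchanged. This covers all softmax calls with $q\in Q$, and hardmax calls with $q=0$.

For nonzero $q\in Q$, the score is strictly monotone along the arc by (2). Each moved token therefore scores strictly less than one of the two fixed endpoint tokens, both before and after its move. So the maximizing tokens are unchanged.

By induction on the calls, the decoder makes the same calls and receives the same answers on $X^0$, $X^+$ and $X^-$.

**The margin.** On every arc,
$$\langle y,x(t)\rangle=\frac1{\sqrt2}\cdot\frac{1-\sigma^2t^2}{1+\sigma^2t^2}.$$
In $X^\pm$, exactly one arc token has $t=0$, and all others have $|t|\ge s_0$. Thus $\mathsf{NN}(X^\pm,y)=p_l^\pm$, with margin at least $\sigma^2s_0^2\ge(2dHT)^{-C}$. Finally, $\|p_l^+-p_l^-\|=\sqrt2$. ∎

### C.2 Piecewise Affine Keys and Values: Proof of Theorem 7

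We now use a single $w$ for all arcs. Fix orthonormal $y,w$, and place the list from Lemma 10, with $k=d-2$ and $M=2T$, in $\{y,w\}^\perp$. Apply a uniformly random orthogonal transformation to all these vectors. Then $p^\pm:=(y\pm w)/\sqrt2$ is a uniformly random orthonormal pair.

Let $U_h^\pm$ be the row space of the linear part of $k_h$ on the cell containing $p^\pm$.

**The local key subspaces avoid $\operatorname{span}(y,w)$.** For each head and cell, fix two orthonormal vectors orthogonal to the corresponding row space. This is possible because $r\le d-2$.

Fix $h$ and a sign. Write $p$ for the corresponding point, $p'$ for the other one, and $\nu_1,\nu_2$ for the two vectors of the cell containing $p$. Let $\alpha:=1/(8H(P+3\sqrt d))$ and
$$z:=\langle\nu_1,p\rangle\nu_2-\langle\nu_2,p\rangle\nu_1\ \in\ p^\perp.$$
We bound the probabilities of three events.

- **$|\langle\nu_1,p\rangle|<\alpha^2$ and $|\langle\nu_1,p'\rangle|<\alpha$.** Given $p$, the vector $p'$ is uniform in $p^\perp$. The first inequality implies that $\nu_1$ has a component of norm at least $1/2$ in $p^\perp$. By (6), the probability is at most $2\alpha\sqrt d$.
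- **$|\langle\nu_1,p\rangle|<\alpha^2$ and $|\langle\nu_1,p'\rangle|\ge\alpha$.** Condition on the oriented great circle through $p,p'$. Then $p$ is uniform on it and $p'$ is its unit tangent. For a fixed $\nu_1$, the function $\langle\nu_1,p\rangle$ is monotone on each of two half circles, so the event has arclength at most $4\alpha$. At most $P$ vectors $\nu_1$ occur, so the probability is at most $P\alpha$.
- **$|\langle\nu_1,p\rangle|\ge\alpha^2$ and $|\langle z,p'\rangle|<\alpha^3$.** Here $z$ is determined by $p$, and $\|z\|\ge\alpha^2$. By (6), the probability is at most $\alpha\sqrt d$.

By a union bound, with probability at least $3/4$ we have $|\langle z,p'\rangle|\ge\alpha^3$ for all heads and both signs.

Now $\langle z,p'\rangle$ is the determinant of the $2\times2$ matrix $[\nu_1,\nu_2]^\top[p,p']$, whose operator norm is at most $1$. Its least singular value is therefore at least $\alpha^3$. So the smallest angle between $U_h^\pm$ and $\operatorname{span}(y,w)$ has sine at least $\alpha^3$. In particular, every $q\in U_h^\pm$ has a projection of norm at least $\alpha^3\|q\|$ onto $\{y,w\}^\perp$.

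**Each arc stays in one cell.** Take
$$\sigma:=\min\Big\{\frac{\alpha^3}{320\,T\sqrt d},\ \frac1{8LP}\Big\}.$$
Each arc $(p^\pm,\xi_l,\sigma)$ has length at most $4\sigma$ and is uniformly placed on a random great circle. It leaves the cell of its center with probability at most $P\sigma$. With probability at least $3/4$, none of the $2L$ arcs does so. Fix an orthogonal transformation for which both this and the preceding conclusion hold.

**Conclusion.** Build $X^0$ on these arcs as in Appendix C.1, and run the decoder. On the cell of $p^\pm$, each call has affine values and a score of the form $\langle q^\pm,x\rangle+\text{const}$, with $q^\pm\in U_h^\pm$.

By Lemma 10, some $\xi_l$ satisfies
$$|\langle q^\pm,\xi_l\rangle|\ge\frac{\alpha^3\|q^\pm\|}{8T\sqrt d}\ge40\sigma\|q^\pm\|$$
for all of these at most $2T$ vectors. Apply Theorems 4 and 5 on each of the two arcs with index $l$, using its own set of at most $T$ vectors.

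Softmax answers, and hardmax answers with $q^\pm\ne0$, are preserved as before. If $q^\pm=0$, all tokens on the arc keep the same score and the sum of their values is preserved, so the hardmax answer is preserved too. The margin is at least $\sigma^2s_0^2\ge(2dHTP)^{-C}$. ∎

## Appendix D. One Layer: Proof of Theorem 8

Write $x_1=R(v+u)/\sqrt2$ and $x_2=R(v-u)/\sqrt2$, where $u,v$ is a uniformly random orthonormal pair. Condition on $v$, so that $u$ is uniform on the unit sphere of $v^\perp\cong\mathbb R^{d-1}$. It suffices to bound the component of the error along $u$. For the target,
$$\langle u,\mathsf{NN}(X,y)\rangle=\tfrac R{\sqrt2}\,s_y(u),\qquad s_y(u):=\operatorname{sign}\langle u,y\rangle.$$
For the model, this component has the form
$$\sum_{h=1}^H\sum_{i=1}^2p_{h,i}(u)\,\psi_{h,i,y}(P_hu).$$
Here $p_{h,i}(u)=\langle u,V_hx_i\rangle$ is a polynomial of degree at most $2$, $P_h$ is an orthogonal projection of rank $r$ in $v^\perp$, and $\psi_{h,i,y}$ is bounded. Only $\psi_{h,i,y}$ depends on $y$.

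**The model has small dimension in each degree.** Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$ in $d-1$ variables. It satisfies $\dim\mathcal H_k\ge\binom{k+d-3}{d-3}$.

A function of $P_hu$ is invariant under the orthogonal group of $\ker P_h$, and so is each of its harmonic components. The invariant polynomials are the polynomials in $P_hu$ and $\|u\|^2$. Hence the invariant subspace of $\mathcal H_j$ has dimension $\binom{j+r-1}{r-1}$.

Multiplication by $p_{h,i}$ changes harmonic degree by at most $2$. So the degree-$k$ component of the model lies in a subspace $A_k\subseteq\mathcal H_k$ that does not depend on $y$. For $k\ge K\ge d$,
$$\dim A_k\le10H\binom{k+r+1}{r-1}\le40H\binom{k+r-1}{r-1},$$
and therefore
$$\frac{\dim A_k}{\dim\mathcal H_k}\le40H\prod_{i=r}^{d-3}\frac i{k+i}\le40H\Big(\frac dK\Big)^{d-r-2}\le\frac12.$$

**The target has equal eigenvalues in each degree.** Let $s_{y,k}$ be the component of $s_y$ in $\mathcal H_k$. Its squared norm $w_k$ is almost surely independent of $y$. The operator $\mathbb E_y[s_{y,k}\otimes s_{y,k}]$ commutes with the orthogonal group of $v^\perp$, and $\mathcal H_k$ is irreducible. So this operator is a multiple of the identity, and for $k\ge K$,
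$$\mathbb E_y\operatorname{dist}(s_{y,k},A_k)^2=w_k\Big(1-\frac{\dim A_k}{\dim\mathcal H_k}\Big)\ge\frac{w_k}2.$$
Summing over $k$, the expected squared error is at least $\frac{R^2}4\sum_{k\ge K}w_k$.

**The tail is heavy.** The sum $\sum_{k\ge K}w_k$ is the squared distance from $s_y$ to the polynomials of degree less than $K$. On a uniformly random great circle, $s_y$ is almost surely a square wave, and such a polynomial is a trigonometric polynomial of degree less than $K$. Averaging Parseval's identity over the circle gives
$$\sum_{k\ge K}w_k\ge\frac8{\pi^2}\sum_{\substack{j\ge K\\ j\text{ odd}}}\frac1{j^2}\ge\frac4{\pi^2(K+1)}.$$
The expected squared error is thus at least $R^2/(\pi^2(K+1))>R^2/(20K)$ for every $v$. Averaging over $v$ completes the proof. ∎
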